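# Safe Exploration in Polynomial Time without a Known Kernel or an Exploratory Baseline

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner in an average-reward constrained Markov decision process is $\delta$-safe if, with probability $1-\delta$, every stationary policy it executes meets the constraints. Zheng and Ratliff achieved this when the transition kernel is known and a safe baseline already visits every state-action pair. We remove both requirements. Our baseline may be deterministic and may never leave the initial state. It needs only a safety margin $\gamma$ and a bound $H$ on the span of its cost bias. In any model with $S$ states, $A$ actions and diameter $D$, our algorithm safely collects $n$ samples of every pair in $O(SADn/\gamma)+\mathrm{poly}(S,A,D,H,1/\gamma)$ steps, using $S+1$ policies. The first term is optimal up to a constant, and the number of policies up to a logarithm. Without a bound on $H$, safe exploration requires time exponential in $S$. The method also gives pseudo-regret $\tilde O(T^{2/3})$ with polynomial dependence on all parameters.

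## 1 Introduction

Many systems must respect operating limits while they are still being learned. A rover, for instance, has to limit its time on hazardous ground from its first day. Constrained Markov decision processes (CMDPs) express such limits as bounds on long-run average costs (Altman, 1999). Zheng and Ratliff (2020) required that, with probability $1-\delta$, every policy executed during learning satisfy these bounds. Their algorithm C-UCRL meets this requirement with pseudo-regret $\tilde O(T^{3/4})$.

That result rests on two assumptions. The kernel is known, and the learner is given a safe baseline that visits every state-action pair. The bound degrades with the smallest visitation frequency. A baseline with good frequencies has, in effect, already solved the safe exploration problem. A realistic one, such as "return to the lander and wait", visits almost nothing. Zheng and Ratliff left open how to obtain a suitable baseline, how much safety costs in samples, and whether the kernel can be unknown.

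We answer these questions for communicating CMDPs. The baseline does not have to cover the state space. It is enough to know how much cost it can incur while recovering from a detour.

The difficulty is that stationary policies have no memory. In an episodic problem one can toss a coin, explore for a whole episode with small probability, and rely on the reset. Now suppose that the unexplored region lies at the end of a long corridor of non-baseline actions. Small action noise takes exponential time to get there. A stationary policy that arrives quickly must follow most of the corridor with high probability, so it can be safe only by entering rarely. But the unexplored states may lead straight back into the corridor, and then the learner does not control the rate of entry.

**Contributions.**

- Every communicating MDP can be explored in polynomial time by $S$ stationary policies, each of which departs from an *arbitrary* given policy only a small fraction of the time (Theorem 9). This statement involves no costs and no mixing assumption.
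- Our main result is that the algorithm RC-UCRL is $\delta$-safe and builds an exploratory baseline in polynomial time. It then collects $n$ samples of every pair in $O(SADn/\gamma)$ steps, up to an additive polynomial term (Theorems 8 and 10).
- RC-UCRL has pseudo-regret $\tilde O(T^{2/3})$, with $H$ appearing only in an additive term and in logarithms (Theorem 11).
- Every $\delta$-safe learner needs $\Omega(H/\gamma)$ steps on some model whose size and diameter are $O(\log H)$ (Theorem 12). Without a recovery bound, safe exploration is therefore exponentially harder than unconstrained exploration. Propositions 13 and 14 give the matching bounds on the sampling rate and the number of policies.

**Organization.** Section 2 reviews earlier work. Section 3 gives the model and the algorithm, and Section 4 analyzes its safety, exploration time and regret. Section 5 contains the examples that prove the lower bounds. Section 6 concludes.

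## 2 Related Work

Most work on average-reward CMDPs with unknown dynamics controls the *cumulative* violation. This includes Singh et al. (2020) for unichain models, Chen et al. (2022) for ergodic and weakly communicating models, and the recent work of Yu, Baek and Lee (2026) and Yu, Bae and Lee (2026). Regret of order $\sqrt T$ is attainable under that criterion, but individual policies may be infeasible. Garcelon et al. (2020) impose a cumulative comparison with a baseline in ergodic models. Wei et al. (2025) assume a generative model.

Feasibility of every executed policy is known for bandits (Pacchiano et al., 2021), episodic CMDPs (Liu et al., 2021; Bura et al., 2022; Zuo and Stradi, 2026) and discounted CMDPs with restarts (Ni and Kamgarpour, 2023). We borrow from this literature the device of mixing with a strictly safe solution. Bossens and Bishop (2021) explore a discounted CMDP with a non-stationary policy that alternates exploration and escape. The closest result to ours remains that of Zheng and Ratliff (2020). We know of no published polynomial bound for their criterion when the kernel is unknown and the baseline does not explore.

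Without constraints, Tarbouriech et al. (2021) collect prescribed samples in communicating MDPs. The growing set of known states is due to Kearns and Singh (2002), and Lim and Auer (2012) use policies that take a default action outside such a set. Doubling episodes come from Jaksch et al. (2010).

Three classical ideas about Markov chains enter our proofs. A policy with memory can be replaced by its conditional action probabilities (Derman and Strauch, 1966), as in the collapse of a lifted chain (Chen et al., 1999). A chain can be watched only on a subset of its states (Meyer, 1989). Stationary laws obey entrywise perturbation bounds (O'Cinneide, 1993; Solan and Vieille, 2003). Our main step is to show that the first operation preserves a controller's guarantees from every initial state, even when it is carried out in a slightly wrong model of the watched chain.

## 3 Recovery-Based Constrained Reinforcement Learning Algorithm

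### 3.1 Constrained Markov Decision Processes

The state and action sets $\mathcal S,\mathcal A$ have $S\ge2$ and $A$ elements. Taking $a$ in $s$ produces, independently of the past, a next state with law $P(\cdot|s,a)$, a reward and $m\ge1$ costs. Rewards and costs lie in $[0,1]$ and have means $r(s,a)$ and $c_i(s,a)$. The learner knows the thresholds $d_i$ but not $P$, $r$ or $c_i$. It follows a single trajectory without resets.

The learner also knows a bound $D\ge1$ on the diameter. That is, for each target state, some stationary policy reaches it from every other state within $D$ steps in expectation.

Write $y(s)=\sum_a y(s,a)$ and
$$\mathcal Y(P)=\Big\{y\ge0:\ \mathbf 1^\top y=1,\quad y(s')=\sum_{s,a}y(s,a)P(s'|s,a)\ \ \forall s'\Big\}.$$
A *steady state* of a stationary policy $\pi$ is a $y\in\mathcal Y(P)$ with $y(s,a)=y(s)\pi(a|s)$. The long-run frequencies from any initial law form a steady state. We call $\pi$ *feasible* if all its steady states satisfy $c_i^\top y\le d_i$ for all $i$. Let $J(\pi)$ be the least value of $r^\top y$ over them, and let
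$$J^*=\max\{r^\top y:\ y\in\mathcal Y(P),\ c_i^\top y\le d_i\ \forall i\}.$$
At step $t$ the learner selects a stationary policy $\pi_t$ and draws its action from it. Its pseudo-regret is $\Delta(T)=\sum_{t\le T}(J^*-J(\pi_t))$.

**Definition 1** (Zheng and Ratliff, 2020). An algorithm is *$\delta$-safe* if, with probability at least $1-\delta$, every $\pi_t$ is feasible.

**Definition 2.** Let $\gamma\in(0,1]$ and $H\ge1$. A stationary policy $\pi_0$ is a *$(\gamma,H)$-baseline* if for each $i$ there is $v_i:\mathcal S\to[0,H]$ such that, for all $s$,
$$\sum_a\pi_0(a|s)\Big[c_i(s,a)+\sum_{s'}P(s'|s,a)v_i(s')\Big]\le v_i(s)+d_i-\gamma .$$

The learner is given $\pi_0$, $\gamma$ and $H$, but not the functions $v_i$.

**Remark.** *By the Poisson equation, Definition 2 holds if the average costs of $\pi_0$ are at most $d_i-\gamma$ from every state and its cost biases have span at most $H$. For an ergodic baseline, $H$ can be taken proportional to the mixing time. If the baseline's expected one-step costs are at most $d_i-\gamma$ everywhere, then $v_i=0$ works for any dynamics.*

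### 3.2 The Algorithm

Given $n$ samples from a finite set, their *smoothed estimate* mixes the empirical law, with weight $1-1/n$, and the uniform law on that set, with weight $1/n$. Our confidence width is the decreasing function
$$b(n)=\frac{CS\log^2(4mSAn/\delta)}{n},$$
where $C$ is a large absolute constant. The notation $\tilde O$ hides polylogarithmic factors in the problem parameters and $1/\delta$, and in Section 4.3 also in $T$.

The exploration procedure first designs a controller with one bit of memory, which says whether it is currently heading for unknown territory. It then discards the bit.

> **Algorithm 1: Explore$(\varepsilon,n)$.**
>
> Let $\sigma_0=(1-\varepsilon)\pi_0+\varepsilon\,\mathrm{Unif}(\mathcal A)$ and $\alpha=1/(2D)$. A state becomes *known* when it is visited after every action has already been used there $n$ times. Let $K$ be the set of known states.
>
> Start by executing $\sigma_0$, and stop when $K=\mathcal S$. At every other time that $K$ grows:
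>
> 1. For $(s,a)\in K\times\mathcal A$, form two smoothed estimates from the first $n$ uses of $(s,a)$. The estimate $Q(\cdot|s,a)$, on $\mathcal S$, is of the next state. The estimate $Q^K(\cdot|s,a)$, on $K$, is of the next state visited *in the present set $K$*.
> 2. Compute a deterministic policy $\sigma_1$ on $K$ that maximizes $\mathbb E[(1-\alpha)^{\tau-1}]$ under $Q$ from every state, where $\tau$ is the exit time from $K$.
> 3. Compute the stationary law $z$ of the following chain on pairs $(j,s)\in\{0,1\}\times K$. Draw $a\sim\sigma_j(\cdot|s)$ and $s'\sim Q^K(\cdot|s,a)$. With probability $\alpha$, replace $j$ by a fresh $\mathrm{Bernoulli}(\varepsilon)$ bit.
> 4. Execute the policy that equals $\sigma_0$ outside $K$ and $z(0|s)\sigma_0(\cdot|s)+z(1|s)\sigma_1(\cdot|s)$ at $s\in K$.

The data for $Q^K$ are available, because each of the first $n$ uses of $(s,a)$ was followed by a return to $s$. The estimate records where the unknown states send the learner back, without modeling those states individually.

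The later stages use two linear programs. Set
$$\varepsilon=\frac{\gamma}{12H},\qquad \rho=\frac{\gamma}{12SAD},\qquad \Gamma=\frac{2^{12}SD}{\rho\gamma^2},\qquad \lambda_0=\min\Big\{\frac18,\Big(\frac{\Gamma S}{\rho T}\Big)^{1/3}\Big\}.$$
From the current counts $N(s,a)$, empirical means $\hat r,\hat c_i$ and smoothed kernel $Q$, choose
$$\hat y\in\arg\max\{\hat r^\top y:\ y\in\mathcal Y(Q),\ \hat c_i^\top y\le d_i\ \forall i\},$$
$$y^\circ\in\{y\in\mathcal Y(Q):\ y\ge\rho\mathbf 1,\ \hat c_i^\top y\le d_i-\gamma/2\ \forall i\}.$$
Define
$$\pi^\lambda(a|s)\propto(1-\lambda)\hat y(s,a)+\lambda y^\circ(s,a),\qquad \beta=\sum_{s,a}\hat y(s,a)\,b(N(s,a)).$$
If either program is infeasible, the algorithm executes $\pi_0$ from then on.

> **Algorithm 2: RC-UCRL.**
>
> *Stage 1.* Run Explore$(\varepsilon,n_1)$, where $n_1$ is the least integer with $b(n_1)\le\min\{\varepsilon/(2^{14}D^2),\,1/\Gamma\}$.
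>
> *Stage 2.* Compute $\pi^\lambda$ once, with $\lambda=1$. Execute it until every count is at least $n_2$, the least integer with $\Gamma b(n_2)\le\lambda_0^2$.
>
> *Stage 3.* In each episode, recompute the estimates and set $\lambda=\lambda_0+(\Gamma\beta)^{1/3}$. Execute $\pi^\lambda$ until some count doubles.

Each policy is computed from linear programs and linear systems of polynomial size.

## 4 Analysis: Safety, Exploration Time and Regret

We first prove safety and then bound the exploration time and the regret. Write $\mathrm{KL}$ for relative entropy, $\mathrm{TV}$ for total variation, and $\mathrm{Hel}^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. We use the standard inequalities $\mathrm{Hel}^2\le\mathrm{KL}$ and $\mathrm{TV}^2\le\mathrm{KL}/2$.

### 4.1 Safety Guarantees

Fix a nonempty set $K$ and a pair $(s,a)\in K\times\mathcal A$. A *segment* takes $a$ in $s$ and then follows $\sigma_0$ until the next visit to $K$. It is an *exit* if its first step leaves $K$. Let $P^K(\cdot|s,a)$ be the law of its endpoint, where an infinite segment is assigned the endpoint $s$. Then
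$$P^K(s'|s,a)\ge P(s'|s,a)\qquad\text{for } s'\in K.\tag{1}$$
Under a policy that equals $\sigma_0$ outside $K$, the visits to $K$ follow the kernel $P^K$ for as long as they continue. We call the chain with kernel $P^K$ the *watched chain*.

**Lemma 3.** *There is an event $\mathcal E$ of probability at least $1-\delta/2$ on which the following hold.*

*(i) For all $(s,a)$ and $n$, the estimates from the first $n$ uses of $(s,a)$ satisfy $\mathrm{KL}(P(\cdot|s,a)\|Q(\cdot|s,a))\le b(n)$. The errors of $\hat r(s,a)$ and $\hat c_i(s,a)$ are at most $\sqrt{b(n)}$.*

*(ii) Every estimate $Q^K$ formed by Explore$(\varepsilon,n)$ satisfies $\mathrm{KL}(P^K(\cdot|s,a)\|Q^K(\cdot|s,a))\le b(n)$.*

*Proof.* Let $\hat p$ and $q$ be the empirical and smoothed estimates from $n$ independent samples of a law $p$ on at most $S$ points. The method of types gives $\Pr\{\mathrm{KL}(\hat p\|p)>x\}\le(n+1)^Se^{-nx}$ (Cover and Thomas, 2006, Theorem 11.2.1). Since $\mathrm{Hel}^2(\hat p,q)\le\|\hat p-q\|_1\le2/n$, outside this event $\mathrm{Hel}^2(p,q)\le2x+4/n$.

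Taylor's theorem at $w=1$ gives $2w^2\log w-w^2+1\le(2+2\log^+w)(w-1)^2$ for $w\ge0$. Put $w^2=p/q\le nS$ and average under $q$. This yields the familiar bound
$$\mathrm{KL}(p\|q)\le(2+\log(nS))\,\mathrm{Hel}^2(p,q).$$
For large $C$, therefore, $\mathrm{KL}(p\|q)>b(n)$ has probability at most $\delta/(16\cdot2^SSAn^2)$. Together with Hoeffding's inequality and a union bound, this proves (i) with failure probability at most $\delta/4$.

For (ii), fix a set $U$ and a pair $(s,a)\in U\times\mathcal A$. Modify the run so that it switches permanently to $\sigma_0$ once $K\not\subseteq U$ or Explore stops. In the modified run, every action outside $U$ is drawn from $\sigma_0$. Since $s\in U$, a segment from $(s,a)$ to $U$ ends before the next one begins. The endpoints are therefore independent with law $P^U(\cdot|s,a)$, after padding with independent draws if there are fewer than $n$.

If $K$ ever equals $U$, the two runs agree up to that time, and these endpoints are the samples the algorithm uses. A union bound over $U$, $s$ and $a$ finishes the proof. ∎

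The next lemma is the central tool. A *controller* has a finite memory $j$ and draws its action from $\sigma_j(\cdot|s)$. It updates $j$ by a fixed randomized rule that may depend on $(j,s,a,s')$. The lemma assumes nothing about mixing or communication.

**Lemma 4.** *Let $P',Q'$ be kernels on a finite state set with $\mathrm{KL}(P'(\cdot|s,a)\|Q'(\cdot|s,a))\le\kappa$ for all $(s,a)$. Let $z$ be a stationary law of $(j,s)$ for a controller under $Q'$, with state marginal $\bar z(s)\ge q>0$ for all $s$.*

*Run the stationary policy $\sum_jz(j|s)\sigma_j(\cdot|s)$ under $P'$ from any initial law, and let $\nu_t$ be the law of $s_t$. Put $\zeta_t(j,s)=\nu_t(s)z(j|s)$. Let $\zeta'_{t+1}$ be the law obtained from $\zeta_t$ by one step of the controller under $P'$. Then, for every $\ell$,*
$$\sum_{t=1}^{\ell}\mathrm{KL}(\zeta'_t\|\zeta_t)\le\log(1/q)+\ell\kappa .$$

*Proof.* Compare two laws of $(j,s,a,s',j')$. The first starts from $\zeta_t$ and uses $P'$. The second starts from $z$ and uses $Q'$. They share the conditional law of $j$ given $s$, the action rule and the memory update. By the chain rule, their relative entropy is at most $\mathrm{KL}(\nu_t\|\bar z)+\kappa$.

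Their $(j',s')$-marginals are $\zeta'_{t+1}$ and $z$, and the state marginal of $\zeta'_{t+1}$ is $\nu_{t+1}$. Data processing and the chain rule give
$$\mathrm{KL}(\nu_t\|\bar z)+\kappa\ \ge\ \mathrm{KL}(\zeta'_{t+1}\|z)\ =\ \mathrm{KL}(\nu_{t+1}\|\bar z)+\mathrm{KL}(\zeta'_{t+1}\|\zeta_{t+1}).$$
Sum over $0\le t<\ell$ and use $\mathrm{KL}(\nu_0\|\bar z)\le\log(1/q)$. ∎

Thus the laws $\zeta_t$ evolve almost as if the memory had been kept. We use this to transfer two properties of the one-bit controller: it is rarely active, and it leaves $K$ at a steady rate.

**Lemma 5.** *Let $\varepsilon\in(0,1/2]$, suppose $b(n)\le\varepsilon/(2^{14}D^2)$, and put $\ell_0=\lceil2^{14}D^2\log(nS)/\varepsilon\rceil$. Suppose the estimates formed in step 1 of Explore satisfy the bounds of Lemma 3. Then, for every $\ell\ge\ell_0$ and every initial law, the watched chain of the policy in step 4 satisfies:*

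*(a) $\mathbb E\sum_{t<\ell}z(1|s_t)\le2\varepsilon\ell$;*

*(b) the expected number of exits among its first $\ell$ segments is at least $\varepsilon\ell/(16D)$.*

*Proof.* Every entry of $Q^K$ is at least $1/(nS)$, so the same holds for $\bar z$. Lemma 4, applied to $P^K$ and $Q^K$, gives
$$\sum_{t=1}^\ell\mathrm{Hel}^2(\zeta_t,\zeta'_t)\le\log(nS)+\ell b(n)\le2^{-11}\alpha^2\varepsilon\ell .$$
Let $p_t$ and $p'_t$ be the probabilities of $j=1$ under $\zeta_t$ and $\zeta'_t$. Then $p'_{t+1}=(1-\alpha)p_t+\alpha\varepsilon$. Put $X=\sum_{t<\ell}p_t$ and $M=\max\{X,\varepsilon\ell\}$, so that $\sum_{t=1}^\ell p'_t\le M$.

For any $u:K\to[0,1]$, let $V(j,s)=j\,u(s)$. Cauchy–Schwarz gives
$$|\zeta_t(V)-\zeta'_t(V)|\le(\sqrt{p_t}+\sqrt{p'_t})\,\mathrm{Hel}(\zeta_t,\zeta'_t).$$
Sum over $1\le t<\ell$ and apply Cauchy–Schwarz again. The boundary term $|\zeta_0(V)-\zeta'_\ell(V)|$ is at most $1\le\alpha\varepsilon\ell/16$. Hence
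$$\Big|\sum_{t<\ell}\big(\zeta_t(V)-\zeta'_{t+1}(V)\big)\Big|\le\frac{\alpha}{16}\Big(\varepsilon\ell+\sqrt{M\varepsilon\ell/2}\Big).\tag{2}$$

For $u\equiv1$, the sum equals $\alpha(X-\varepsilon\ell)$ and the right side is at most $\alpha M/8$. Thus $M\le2\varepsilon\ell$, which proves (a). It follows that the right side of (2) is at most $\alpha\varepsilon\ell/8$.

For (b), let $u(s)=\mathbb E_s[(1-\alpha)^{\tau-1}]$ under $\sigma_1$ and $P$. A shortest-path policy to a state outside $K$ has value at least $1-\alpha D=1/2$ for this objective. For any stationary policy, subtracting the Bellman equations under $P$ and $Q$ shows that the two values differ by at most $\max_{s,a}\mathrm{TV}(P,Q)/\alpha\le1/64$. Since $\sigma_1$ is optimal under $Q$, we get $u\ge1/4$.

Let $e(s)=P(\mathcal S\setminus K\,|\,s,\sigma_1(s))$. The Bellman equation and (1) give
$$u(s)\le e(s)+(1-\alpha)\sum_{s'\in K}P^K(s'|s,\sigma_1(s))u(s').$$
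Splitting according to whether the bit is redrawn, we obtain
$$\zeta'_{t+1}(V)\ge\zeta_t(V)-\sum_s\zeta_t(1,s)e(s)+\alpha\varepsilon/4 .$$
By (2), $\sum_{t<\ell}\sum_s\zeta_t(1,s)e(s)\ge\alpha\varepsilon\ell/8=\varepsilon\ell/(16D)$. The expected number of exits is at least this sum. ∎

Define $\mathrm{dev}_\pi(s)=\mathrm{TV}(\pi(\cdot|s),\pi_0(\cdot|s))$. For the policy in step 4, this is at most $\varepsilon+z(1|s)$ on $K$ and at most $\varepsilon$ elsewhere. In $\ell$ real steps there are at most $\ell$ visits to $K$. So, on $\mathcal E$, every policy $\pi$ of Explore satisfies, from every initial state and for every $\ell$,
$$\mathbb E\sum_{t<\ell}\mathrm{dev}_\pi(s_t)\le3\varepsilon\max\{\ell,\ell_0\}.\tag{3}$$

The later stages need a perturbation bound for steady states.

**Lemma 6.** *Let $Q$ have diameter at most $2D$, and suppose $\mathrm{KL}(P(\cdot|s,a)\|Q(\cdot|s,a))\le\kappa(s,a)$. Let $y\in\mathcal Y(Q)$ have all entries at least $\eta>0$. Put $R=2SD/\eta$, and assume $\theta:=(4R\,\kappa^\top y)^{1/2}\le1/8$. Then the policy $\pi(a|s)=y(s,a)/y(s)$ has a unique steady state $\mu$ under $P$, and:*

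*(a) $|\mu-y|\le3\theta y$ entrywise;*

*(b) for every $g\ge0$, initial state and bounded stopping time $\tau$,*
$$\mathbb E\sum_{t<\tau}g(s_t,a_t)\ge(\mathbb E\tau-2R)\,g^\top\mu .$$

*Proof.* The policy has full support and $P$ is communicating, so $\mu$ is unique and positive. Put $F(s,a,s')=y(s,a)Q(s'|s,a)$ and $G(s,a,s')=\mu(s,a)P(s'|s,a)$.

By the diameter bound, every nonempty proper set of states contains a state with an action that leaves the set with $Q$-probability at least $1/(2D)$. So $F$ sends mass at least $\eta/(2D)$ across every cut. Given $f:\mathcal S\to\mathbb R$, sort its values and let $w_1,\dots,w_{S-1}$ be the consecutive gaps. Then $(f(s)-f(s'))^2$ is at least the sum of $w_k^2$ over the level cuts separating $s$ from $s'$. Writing $\operatorname{sp}f=\max f-\min f$, we get
$$(\operatorname{sp}f)^2\le S\sum_kw_k^2\le R\sum_{s,a,s'}F(s,a,s')(f(s)-f(s'))^2 .\tag{4}$$

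Let $\phi(s)=\mu(s)/y(s)$, which also equals $\mu(s,a)/y(s,a)$. Both $G_1=\phi(s)F$ and $G_2=\phi(s')F$ are probability laws. The two state marginals of $G$ agree, so
$$\mathrm{KL}(G\|G_2)=\mathrm{KL}(G\|G_1)\le\kappa^\top\mu\le(\max\phi)\,\kappa^\top y .$$
The triangle inequality gives $\mathrm{Hel}^2(G_1,G_2)\le4(\max\phi)\kappa^\top y$. This Hellinger distance is the last sum in (4) for $f=\sqrt\phi$. Hence $\operatorname{sp}\sqrt\phi\le\theta\max\sqrt\phi$. Since $\min\phi\le1\le\max\phi$, we obtain $(1-\theta)^2\le\phi\le(1-\theta)^{-2}$, which implies (a).

In particular $\mu\ge\eta/2$, so (4) also holds with $G$ in place of $F$. Let $h$ solve the Poisson equation $h=g_\pi-g^\top\mu+P_\pi h$ with $\min h=0$. By stationarity,
$$\sum G(s,a,s')(h(s)-h(s'))^2=2\sum_s\mu(s)h(s)\big(g_\pi(s)-g^\top\mu\big)\le2(\operatorname{sp}h)\,g^\top\mu .$$
Thus $\operatorname{sp}h\le2R\,g^\top\mu$. Optional stopping for the martingale $h(s_t)+\sum_{k<t}(g(s_k,a_k)-g^\top\mu)$ proves (b). ∎

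**Lemma 7.** *Suppose the current estimates satisfy Lemma 3(i), and put $\xi^2=\max_{s,a}b(N(s,a))$. Let $\lambda\in(0,1]$ satisfy $\Gamma\xi^2\le\lambda^2$. Then both linear programs are feasible. If also $\Gamma\beta\le\lambda^3$, then Lemma 6 applies to $y=(1-\lambda)\hat y+\lambda y^\circ$ with $\eta=\lambda\rho$, and the steady state $\mu$ of $\pi^\lambda$ satisfies*
$$\mu\ge(1-\lambda/4)\,y,\qquad c_i^\top\mu\le d_i-\lambda\gamma/4,\qquad r^\top\mu\ge J^*-2\lambda .$$

*Proof.* The definition of $\Gamma$ gives $\xi\le\lambda\gamma/(64D)$. Corresponding rows of $P$ and $Q$ are within $\xi$ in total variation. Under a shortest-path policy for $P$, the expected remaining hitting time lies in $[0,D]$ and has drift $-1$. Under $Q$ its drift is at most $-1+D\xi\le-1/2$. So $Q$ has diameter at most $2D$.

Any nonnegative vector on $\mathcal S\times\mathcal A$ can now be made to satisfy the flow equations for $Q$. Match states with excess inflow to states with excess outflow, and add the expected visit counts of shortest paths between them. The added mass is at most $2D$ times the total excess inflow. After normalization, this has two consequences.

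- Each $x\in\mathcal Y(P)$ has excess at most $\xi$. It yields $x'\in\mathcal Y(Q)$ whose estimated reward and costs are within $3D\xi$ of the true values for $x$.
- The uniform law has excess at most $1$. It yields $w\in\mathcal Y(Q)$ with all entries at least $1/(3SAD)$.

By Definition 2, a steady state $y_0$ of $\pi_0$ has $c_i^\top y_0\le d_i-\gamma$. Hence $(1-\gamma/4)y_0'+(\gamma/4)w$ is an admissible $y^\circ$, and both programs are feasible.

Let $y_*$ attain $J^*$. Mixing $y_*'$ with weight $6D\xi/\gamma$ on $y^\circ$ gives a feasible point of the first program. Therefore
$$\hat r^\top\hat y\ge J^*-9D\xi/\gamma\ge J^*-9\lambda/64 .$$

Finally, take $\kappa(s,a)=b(N(s,a))$. Then $\kappa^\top y\le\beta+\lambda\xi^2\le2\lambda^3/\Gamma$, so $\theta\le\lambda\gamma/16$. Lemma 6(a) gives the bound on $\mu$, together with
$$c_i^\top\mu\le d_i-\lambda\gamma/2+\xi+3\theta\le d_i-\lambda\gamma/4,$$
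$$r^\top\mu\ge\hat r^\top\hat y-\lambda-\xi-3\theta\ge J^*-2\lambda .\qquad∎$$

**Theorem 8.** *On $\mathcal E$, every policy executed by RC-UCRL is feasible. In particular, RC-UCRL is $\delta$-safe.*

*Proof.* The bracket in Definition 2 takes values in $[0,2H]$. Replacing $\pi_0$ by $\pi$ therefore adds at most $2H\,\mathrm{dev}_\pi(s)$ to the left side. Telescope and apply (3). Every Stage 1 policy then satisfies, from every initial state and for every $\ell$,
$$\mathbb E\sum_{t<\ell}c_i(s_t,a_t)\le\ell(d_i-\gamma/2)+H+6H\varepsilon\ell_0 .\tag{5}$$
Starting from a steady state and letting $\ell\to\infty$ shows that the policy is feasible.

In Stage 2 we have $\Gamma\beta\le\Gamma\xi^2\le1$, so Lemma 7 applies with $\lambda=1$. In Stage 3 we have $\Gamma\beta\le\Gamma\xi^2\le\lambda_0^2\le1/64$. Hence $\lambda\le3/8$, and Lemma 7 applies again. ∎

**Remark.** *The additive term in (5) is $\tilde O(HD^2)$, and Stage 1 uses only $S$ policies. Its safety therefore does not depend on a very long transient or on rapid switching among feasible policies.*

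### 4.2 Exploration Time of RC-UCRL

We use the martingale Chernoff bound. If $Y_1,Y_2,\ldots\in[0,1]$ are adapted and have conditional means at least $p$, then
$$\Pr\{Y_1+\dots+Y_k\le kp/2\}\le e^{-kp/8}.\tag{6}$$

**Theorem 9.** *Let $\pi_0$ be any stationary policy in an MDP of diameter at most $D$. Let $\varepsilon\in(0,1/2]$ and $b(n)\le\varepsilon/(2^{14}D^2)$. Explore$(\varepsilon,n)$ uses at most $S$ policies. With probability at least $1-3\delta/4$, the event $\mathcal E$ holds, every policy satisfies (3), and the procedure stops within $O(SADn/\varepsilon^2)$ steps.*

*In particular, every state-action pair can be tried within $\tilde O(S^2AD^3/\varepsilon^3)$ steps by policies whose long-run rate of deviation from $\pi_0$ is at most $3\varepsilon$.*

*Proof.* There is one policy for each value $0,\dots,S-1$ of $|K|$, and (3) holds on $\mathcal E$. It remains to bound the time.

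At an unknown state, each action has probability at least $\varepsilon/A$. By (6), every action has been used $n$ times after $\lceil2An/\varepsilon\rceil$ steps from that state. The total failure probability over all pairs is at most $SAe^{-n/4}\le\delta/8$. So at most $3SAn/\varepsilon$ steps are taken from unknown states. Each exit is followed by such a step or makes a state known. Hence there are at most $4SAn/\varepsilon$ exits.

Group the steps taken from known states into blocks. A block ends after $\ell_0$ such steps, unless it is interrupted earlier by the growth of $K$. An infinite segment almost surely makes $K$ grow, so every block ends. Give an interrupted block the score $1$. Give any other block its number of exits divided by $\ell_0$. Also use the score $1$ after the procedure stops, or when the current estimates violate Lemma 3.

Couple each block with the watched chain of the current policy. By Lemma 5(b), each score has conditional mean at least $p=\varepsilon/(16D)$. On the events above, the scores of the actual blocks sum to at most
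$$W=\frac{4SAn}{\varepsilon\ell_0}+S .$$
By (6), there are at most $\lceil(2W+8\log(8/\delta))/p\rceil$ blocks, except with probability $\delta/8$. The number of steps from known states is therefore
$$O\Big(\frac D\varepsilon\Big(\frac{SAn}{\varepsilon}+\ell_0S+\ell_0\log\frac8\delta\Big)\Big).$$
The assumption on $b(n)$ implies $\ell_0(S+\log(8/\delta))=O(n)$, which gives the stated bound. The least admissible $n$ is $\tilde O(SD^2/\varepsilon)$. ∎

**Theorem 10.** *There is $B=\tilde O(S^4A^2D^3H^3/\gamma^5)$ with the following property. For any $n$, run Stages 1 and 2 of RC-UCRL with $n$ in place of $n_2$. With probability at least $1-\delta$:*

1. *at most $S+1$ policies are executed, and all are feasible;*
2. *the Stage 2 policy is found within $B$ steps, and its unique steady state satisfies*
$$\min_{s,a}\mu(s,a)\ge\frac{\gamma}{16SAD},\qquad c_i^\top\mu\le d_i-\gamma/4\quad\forall i;$$
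3. *every pair has been sampled $n$ times after $O(SADn/\gamma)+B$ steps.*

*Proof.* We have $\Gamma=O(S^2AD^2/\gamma^3)$, so $n_1=\tilde O(S^3AD^2H/\gamma^3)$. Theorem 9 bounds the length of Stage 1 by $O(SADn_1H^2/\gamma^2)$, which has the order claimed for $B$. Theorem 8 gives feasibility. Lemma 7 with $\lambda=1$ gives the bounds on $\mu$.

Divide Stage 2 into blocks of length $\ell=\lceil8SD/\rho\rceil$. By Lemma 6(b), the expected number of uses of a given pair in a block is at least $\ell\rho/4$, from any starting state. By (6), after $k$ blocks every pair has at least $k\ell\rho/8$ uses, except with probability $SAe^{-k\rho/32}$.

Except with probability $\delta/8$, Stage 2 therefore lasts $O(n/\rho)+\tilde O(SD/\rho^2)$ steps. The second term is absorbed into $B$. The total failure probability is at most $7\delta/8$. ∎

### 4.3 Regret Analysis of RC-UCRL

**Theorem 11.** *With probability at least $1-\delta$, RC-UCRL executes only feasible policies and*
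$$\Delta(T)=\tilde O\big(S^{5/3}AD\,\gamma^{-4/3}\,T^{2/3}+B\big).$$

*Proof.* We have $n_2=\tilde O(\Gamma S/\lambda_0^2)$ and $\Gamma S/\rho=O(S^4A^2D^3/\gamma^4)$. On the event in the proof of Theorem 10, the first two stages last
$$\tilde O\big(B+(\Gamma S/\rho)^{1/3}T^{2/3}\big)$$
steps. Each contributes at most $1$ to the regret.

Let episode $k$ of Stage 3 have length $\ell_k$, truncated at time $T$, and parameters $\beta_k,\lambda_k$. By Lemma 7, this stage contributes at most
$$2\lambda_0T+2\sum_k\ell_k(\Gamma\beta_k)^{1/3}.$$

Fix an episode and put $g(s,a)=b(N(s,a))$, using the counts at its start. Until some count doubles, the sum of $g$ along the trajectory is at most $\sum_{s,a}N(s,a)b(N(s,a))=\tilde O(S^2A)$. Since $\lambda_k\le3/8$, Lemma 7 gives $\mu\ge\hat y/2$, so $g^\top\mu\ge\beta_k/2$.

Apply Lemma 6(b) to truncations of the doubling time. From any starting state, its expectation is
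$$\tilde O\Big(\frac{S^2A}{\beta_k}+\frac{SD}{\lambda_k\rho}\Big).$$
By Markov's inequality, each stretch of twice this length ends the episode with conditional probability at least $1/2$. So, except with probability $\delta/8$, all $\ell_k$ obey the same bound up to a logarithm. Since $\Gamma\beta_k\le\lambda_k$ and $SD/\rho\le\Gamma$, it follows that $\ell_k\Gamma\beta_k=\tilde O(\Gamma S^2A)$.

There are at most $1+SA\log_2T$ episodes. Hölder's inequality gives
$$\sum_k\ell_k(\Gamma\beta_k)^{1/3}\le\Big(\sum_k\ell_k\Gamma\beta_k\Big)^{1/3}T^{2/3}=\tilde O\big((\Gamma S^3A^2)^{1/3}T^{2/3}\big).$$
Substituting the values of $\Gamma$, $\rho$ and $\lambda_0$ completes the proof. ∎

## 5 Examples

Three examples show which features of Theorem 10 are necessary. The first two apply even to learners that change policy at every step.

### 5.1 A Hidden Trap

**Theorem 12.** *Let $H\ge48$, $\gamma\in(0,1/2]$, $k=\lceil\log_2H\rceil$ and $T_0=\lfloor H/(48\gamma)\rfloor$. There is a family of CMDPs with $k+2$ states, two actions, one constraint and diameter at most $2k+2$. Its members share their rewards, costs and a $(\gamma,H)$-baseline. In one member $M_0$, the baseline reaches its steady state in one step from anywhere.*

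*Any algorithm that is $\delta$-safe on the family has the following behavior in $M_0$. With probability at least $3/4-2\delta$, it remains in the initial state for $T_0$ steps and has $\Delta(T_0)\ge T_0/4$.*

*Proof.* The states are the initial state $0$, a state $\star$, and lock states $1,\dots,k$. The reward is $1$ at $\star$ and $0$ elsewhere. The cost is $1$ in the lock and $0$ elsewhere, and the threshold is $\gamma$. At state $0$, action $0$ stays and action $1$ moves to $\star$. The baseline always takes action $0$.

In $M_0$, action $0$ always leads to state $0$. Action $1$ moves along the cycle $0,\star,1,\dots,k,0$.

For $x\in\{0,1\}^k$, define $M_x$ as follows. Both actions at $\star$ lead to state $1$. From lock state $i$, the process returns to $0$ with probability $1/H$. Otherwise, action $x_i$ advances along the cycle and the other action leads to state $1$.

In $M_x$, following the cycle reaches any target within $k+1$ steps with probability at least $1-k/H\ge1/2$. So all diameters are at most $2k+2$. The function $v=H\cdot\mathbf 1\{s\ne0\}$ verifies Definition 2 in every model.

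Fix a policy $\pi$. Put $p=\pi(1|0)$ and $q_x=\prod_i\pi(x_i|i)$. Let $E_x$ be the expected length of a stay in the lock of $M_x$. A stay ends by a spontaneous return or by a complete pass starting at state $1$. Hence $1\le E_x(1/H+q_x)$. Since $\sum_xq_x=1$, at least half of all $x$ have $q_x\le2/H$, and for them $E_x\ge H/3$.

The average cost in $M_x$ is $pE_x/(1+p+pE_x)$. If $p>12\gamma/H$, then for those $x$ it exceeds $4\gamma/(2+4\gamma)\ge\gamma$.

Let $\mathcal B$ be the event that the algorithm selects a policy with $p>12\gamma/H$ before it has left state $0$. Until it leaves, the history has the same law in every model. Averaging the safety guarantee over $x$ gives $\Pr(\mathcal B)\le2\delta$.

The probability of leaving within $T_0$ steps without $\mathcal B$ occurring is at most $12\gamma T_0/H\le1/4$. On the remaining event, each of the first $T_0$ policies has $J(\pi_t)\le p\le1/8$ in $M_0$. Alternating between $0$ and $\star$ is feasible there, so $J^*\ge1/2$. ∎

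**Remark.** *Take $H=2^{S-2}$. A learner that is promised only the diameter and the margin then needs $2^{\Omega(S)}$ steps to leave its initial state. Without constraints, the same models can be explored in polynomial time. Irreducibility of the baseline does not help. Giving action $1$ probability $\gamma/(2H)$ everywhere produces an irreducible, aperiodic $(\gamma/2,H)$-baseline of full support, and the proof is unchanged.*

### 5.2 A Costly Gate

**Proposition 13.** *Let $S=2^{k+1}$, $A\ge2$ and $D\ge4k+4$. There is a CMDP with diameter at most $D$ and a $(\gamma,1)$-baseline in which every feasible policy has $\min_{s,a}\mu(s,a)\le8\gamma/(SAD)$. Even when the model is known, a $\delta$-safe algorithm collects $n$ samples of every pair within $SADn/(32\gamma)$ steps with probability at most $1/4+\delta$.*

*Proof.* Take an initial state and a complete binary tree with $2^k$ leaves. At the initial state, action $0$ stays and costs nothing. Every other action costs $1$ and moves to the root with probability $2/D$, staying otherwise. In the tree there are no costs, action $0$ moves left, and the other actions move right. Leaves lead to the initial state. The threshold is $\gamma$, and the baseline always takes action $0$. The diameter is at most $D/2+2k+1\le D$.

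A policy that takes a costly action with probability $p$ has average cost $p/(1+2p(k+1)/D)\ge p/2$. If it is feasible, it therefore enters the tree with probability at most $4\gamma/D$ per step. Each entry samples exactly one of the $SA/2$ leaf pairs. This proves the first claim.

Within the stated time, feasible policies make at most $SAn/8$ entries in expectation, whereas $SAn/2$ are needed. Markov's inequality proves the second claim. ∎

### 5.3 A Combination Lock

The last example is an analogue of the deployment lower bounds of Huang et al. (2022).

**Proposition 14.** *Let $g=\lceil\log_2(2ST)\rceil$. Suppose an algorithm installs a stationary policy fewer than $(S-1)/g$ times. Then, on some MDP with $S$ states, two actions and diameter at most $S$, it visits every state within $T$ steps with probability at most $1/2$.*

*Proof.* Draw bits $x_i$ uniformly and start at state $1$. At $i<S$, action $x_i$ moves to $i+1$. Every other transition leads to state $1$.

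When a policy $\pi$ is installed, let $i$ be the largest state visited so far. The bits beyond $i$ are independent of the history. The probability that $\pi$ gets beyond $i+g$ within $T$ steps is therefore at most
$$T\,\mathbb E\prod_{j=i+1}^{i+g}\pi(x_j|j)=T2^{-g}\le\frac1{2S}.$$
With probability at least $1/2$, no policy gains more than $g$ states. State $S$ is then never reached. ∎

## 6 Conclusion

A strictly safe baseline with a known recovery bound suffices for $\delta$-safe learning in polynomial time in every communicating CMDP. Neither a known kernel nor coverage by the baseline is needed. In the worst case, safety slows sampling by a factor of order $1/\gamma$ and adds a start-up time. That time is at most polynomial in the parameters and at least of order $H/\gamma$. If no recovery bound is given, it can be exponential in the number of states.

Several limitations remain. The polynomial $B$ is probably far from optimal, since it is cubic in $H$ while the lower bound is linear. We prove no matching lower bound for Theorem 11, which, like the result of Zheng and Ratliff, concerns pseudo-regret. The algorithm uses bounds on $\gamma$ and $D$ as well as $H$, and the analysis does not cover weakly communicating models. Finally, Lemma 4 depends on the state space only through relative entropies, which suggests studying safe exploration with function approximation by the same method.
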